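# Beyond the Jacobian: Linear Two-Level Methods Match Nonlinear Fourier Neural Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

A Fourier neural operator (FNO) is nonlinear even when the equation it solves is linear. Its Jacobian can be useless as a preconditioner, and it has been unclear how much is lost when the network is replaced by a simple linear structure. We show that a local matrix plus a low-rank matrix loses only constant factors, for every linear PDE and every choice of weights and activations. If an FNO computes $r$ global features and approximates a linear operator within $\varepsilon$ on the unit ball, then a diagonal matrix plus a matrix of rank $24r$ approximates that operator within $21\varepsilon$. For Gaussian sources and finite-precision features, the prediction loss is matched within a factor $1+\delta$. Any contractive nonlinear solver built from local operations and $r$ global features yields a linear two-level Schwarz preconditioner with coarse dimension $O(r)$ and condition number at most $2^{d+1}$, even for indefinite or high-contrast problems. Consequences include the optimal iteration count $\Theta((n/r)^{1/(d+1)})$ for hybrid Darcy solvers with $n$ unknowns in dimension $d$.

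## 1 Introduction

Simulating diffusion, transport, and waves requires solving large discretized partial differential equations (PDEs). Neural operators such as the FNO (Li et al., 2021) learn the map from sources to solutions, and they are increasingly used inside iterative solvers (Zhang et al., 2024; Rudikov et al., 2024). The network is nonlinear, although the system it helps to solve is usually linear:

$$Au=s,\qquad u,s\in\mathbb R^n. \tag{1}$$

Our starting point is the work of Anonymous (2026). They observe that an FNO without activations is Fourier-diagonal and derive preconditioning guarantees for Fourier-diagonal $A$. With activations, the Jacobian fails as a preconditioner in their experiments, so they *purify* it by keeping the magnitudes of its Fourier diagonal. They ask for structures that discard less on heterogeneous problems. We study the underlying question: *Is there a simple linear structure that retains the power of a nonlinear FNO for every linear PDE?*

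Two natural arguments fail. Differentiation does not preserve accuracy: the map $s_x\mapsto s_x+\varepsilon n^{-1/2}\sin(\omega s_x)$ is within $\varepsilon$ of the identity, yet its Jacobian can be arbitrarily large. Dimension counting does not apply directly either. Skip connections carry all $n$ source values to the output, so the outputs need not lie on a low-dimensional set.

Nevertheless, the answer is yes. The Fourier layers limit how much one set of grid points can learn about another. This forces every off-diagonal block of the target operator to be close to low rank. We prove that these exponentially many separate approximations can be replaced by a single diagonal-plus-low-rank approximation, with constants independent of the size and norm of the operator.

### 1.1 Contributions

- We prove a linearization theorem for nonlinear FNOs, also allowing local convolutions. It determines, up to constants in error and feature count, the best accuracy of any operator with this communication pattern (Theorems 2.3 and 2.4).
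- We prove a counterpart for the prediction loss under Gaussian sources. On translation-invariant problems, the matching operator is itself an activation-free FNO (Theorem 2.5 and Corollary 2.6).
- We show that linear two-level Schwarz methods match all nonlinear solvers with a comparable radius and number of global features (Theorem 2.7). This gives iteration lower bounds that hold for every training objective (Section 3).

### 1.2 Related Work

**Hybrid solvers and coarse spaces.** Spectral coarse spaces are classical in linear two-level methods (Spillane et al., 2014; Xu & Zikatanov, 2017). Melchers et al. (2026) study neural replacements for a coarse solve. The closest solver lower bound we know is in *Train the trunk, solve for the branch* (arXiv:2612.46403): a corrector with outputs in a fixed $p$-dimensional trunk space removes at most $p$ slow modes. Our results need no fixed output space and no prescribed smoother.

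**Approximation by neural operators.** Kovachki et al. (2021) prove FNO error upper bounds, and Lanthaler et al. (2024) show that spatial averages suffice for universality. Lanthaler et al. (2023) show that FNOs can escape lower bounds for linear reconstruction on structured families of discontinuous inputs. Without a local branch, the uniform problem reduces to the Borsuk–Ulam width argument of DeVore et al. (1989), which is our first step. Related linearization questions arise over finite fields (Jukna & Schnitger, 2011), where nonlinear codes with side information can greatly outperform linear ones (Lubetzky & Stav, 2009).

**Matrix structure and proof techniques.** The exact-rank scalar case of Theorem 2.4 is the comparison of disjoint and essential rank in Karam (2026, Section 4). Johnson & Parrott (1972) prove a qualitative analogue modulo compact operators. We need control of rank and norm together. The leave-one-out and reweighting ideas in our proofs come from Cohen et al. (2015). The proof of Theorem 2.5 adapts the pinning argument of Montanari (2008).

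## 2 Method

The unknowns sit at distinct points of $\mathbb R^d$ or of a product of $d$ circles, and distances use the maximum norm. A matrix has *radius* $\rho$ if its entries vanish between points more than $\rho$ apart. A *stencil* is a matrix of radius $1$. It may be rectangular, with its rows also assigned to points. We choose the unit of length to fit the discretization and assume no regularity of the mesh or coefficients.

We write $\|\cdot\|$ for the Euclidean or spectral norm. The $j$-th largest singular value is $\sigma_j$, taken to be zero beyond the size of the matrix.

### 2.1 Fourier Neural Operators and Global Features

**Definition 2.1.** A map $\mathcal G:\mathbb R^n\to\mathbb R^n$ has *radius* $\rho$ and *budget* $r$ if

$$\mathcal G(s)_x=\varphi_x\big((s_y)_{\operatorname{dist}(x,y)\le\rho},\,z(s)\big), \tag{2}$$

where the functions $\varphi_x$ are arbitrary and the feature map $z$ is of one of two kinds:

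- *continuous*: $z$ takes values in $\mathbb R^r$ and is continuous away from $s=0$;
- *finite*: $z$ takes at most $2^r$ values.

A *hybrid iteration* starts from $s$ and may store any number of grid vectors. Each step applies a bounded number of stencils and computes some global scalars, such as Fourier coefficients and Krylov inner products. It may also apply arbitrary pointwise maps that depend on the position, the step, and the scalars computed so far.

**Lemma 2.2.** *An FNO with $L$ layers, $p$ channels, $K$ retained modes, and continuous activations has radius $0$ and continuous features with budget $2Lp(K+1)$. This allows biases, coordinate inputs, padding, and regularized per-channel normalization.*

*A hybrid iteration with $T$ steps and $r$ scalars per step has radius $O(T)$. Its budget is $Tr$ if the scalars are continuous in $s\ne0$, and $bTr$ if each is stored in $b$ bits.*

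*Proof.* See Appendix A.1.

The finite model covers implementations with breakdown tests, branching, or discontinuous activations.

### 2.2 From Nonlinear Prediction to Linear Structure

Our main result holds for every matrix $\Lambda\in\mathbb R^{n\times n}$, in particular for $\Lambda=A^{-1}$.

**Theorem 2.3.** *Let $\mathcal G$ have radius $\rho$ and continuous features with budget $r$.*

*(a) Suppose $\rho=0$ and $\|\mathcal G(s)-\Lambda s\|\le\varepsilon$ for all $\|s\|\le1$. Then there are a diagonal matrix $D$ and a matrix $R$ with*

$$\operatorname{rank}R\le24r,\qquad \|\Lambda-D-R\|\le21\varepsilon. \tag{3}$$

*(b) Let $B$ be a stencil, and suppose $\|B(\mathcal G(s)-\Lambda s)\|\le\varepsilon$ for all $\|s\|\le1$. Then there are a matrix $D$ of radius $5\rho+4$ and a matrix $R$ with*

$$\operatorname{rank}R\le24\cdot2^dr,\qquad \|B(\Lambda-D-R)\|\le21\cdot2^{d/2}\varepsilon. \tag{4}$$

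*For finite features, both conclusions hold with the error bounds doubled.*

*Proof.* See Appendix A.2.

The choice of $B$ covers solution, energy, and residual norms. The proof rests on the following matrix theorem, in which blocks may be rectangular or empty.

**Theorem 2.4.** *Let $X$ be a real block matrix whose block rows and block columns share a finite index set. Suppose that $\sigma_{r+1}(X_{P,P^c})\le\varepsilon$ for every set $P$ of indices. Then some block-diagonal matrix $D$ satisfies*

$$\sigma_{24r+1}(X-D)\le21\varepsilon. \tag{5}$$

*Proof.* See Appendix A.3.

Let $E_r^{\rm nl}$ be the infimum of the uniform error over maps of radius $0$ with $r$ continuous features. Let $E_r^{\rm lin}$ be the infimum over diagonal-plus-rank-$r$ matrices, and put $w_r=\max_P\sigma_{r+1}(\Lambda_{P,P^c})$. The proofs give the characterization

$$\tfrac1{21}E_{24r}^{\rm lin}\le w_r\le E_r^{\rm nl}\le E_r^{\rm lin}. \tag{6}$$

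Training controls a mean-square error, usually for smooth random sources. Here a precision restriction is necessary, since one exact real number can encode the leading digits of every source entry.

**Theorem 2.5.** *Let $s$ be a centered Gaussian vector with any covariance. Let $\mathcal G$ have radius $\rho$ and finite features with budget $r$, with $z$ and all $\varphi_x$ measurable. Suppose every neighborhood in Equation 2 has at most $q$ points. For every integer $m\ge1$, there are a matrix $D$ of radius $\rho$ and a matrix $R$ of rank at most $(q+1)m$ such that*

$$\mathbb E\|(D+R-\Lambda)s\|^2\le4^{r/m}\,\mathbb E\|\mathcal G(s)-\Lambda s\|^2. \tag{7}$$

*Proof.* See Appendix A.4.

An FNO has $q=1$, so rank $O(r/\delta)$ matches its loss within a factor $1+\delta$.

On a uniform periodic grid, let $\Phi$ be the unitary discrete Fourier transform. A real Fourier-diagonal operator whose multiplier is constant outside a set of $K$ frequencies is a one-layer, one-channel, activation-free FNO retaining those frequencies.

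**Corollary 2.6.** *Let $\Lambda=\Phi^*\operatorname{diag}(\lambda_\xi)\Phi$ be real, and let $\mathcal G$ have radius $0$ and budget $r\ge1$.*

*(a) Under the hypotheses of Theorem 2.3(a), an activation-free FNO retaining at most $72r$ frequencies has uniform error at most $63\varepsilon$.*

*(b) Under the hypotheses of Theorem 2.5, suppose $s$ is stationary and $0<\delta\le1$. Then an activation-free FNO retaining $O(r/\delta^2)$ frequencies has loss at most $1+\delta$ times that of $\mathcal G$.*

*Proof.* See Appendix A.5.

Thus, on translation-invariant problems, the simplified model of Anonymous (2026) matches the full architecture once its retained frequencies are chosen appropriately.

### 2.3 From Nonlinear Solvers to Two-Level Preconditioners

Let $A$ be invertible and let $B$ be a stencil, with either $A=B^\top B$ or $A=B$. Then $\|u\|_B=\|Bu\|$ is the energy norm in the first case and the residual norm in the second. The second case allows indefinite and nonsymmetric systems.

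Given subdomains $\Omega_i$, $i\ge1$, let $V_i$ be the space of vectors supported in $\Omega_i$, and let $V_0$ be a coarse space. Let the columns of $E_i$ form a basis of $V_i$. The two-level additive Schwarz preconditioner is, in the two cases,

$$M=\sum_{i\ge0}E_i(E_i^\top AE_i)^{-1}E_i^\top \qquad\text{or}\qquad M=\sum_{i\ge0}E_i(AE_i)^\dagger. \tag{8}$$

In both cases $MA=\sum_{i\ge0}\Pi_i$, where $\Pi_i$ is the $B$-orthogonal projection onto $V_i$.

**Theorem 2.7.** *Let $\mathcal G$ have radius $\rho$ and budget $r$, with features of either kind. Suppose that, for some $\theta<1$,*

$$\|u-\mathcal G(Au)\|_B\le\theta\qquad\text{whenever }\|u\|_B\le1. \tag{9}$$

*There are a constant $C=C(d,\theta)$ and boxes $\Omega_i$ of diameter at most $C(\rho+1)$, covering each point at most $2^d$ times, with the following property. If $V_0$ is spanned by the eigenvectors of $\sum_{i\ge1}\Pi_i$ with eigenvalues below $1/2$, then*

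$$\dim V_0\le Cr,\qquad \operatorname{spec}(MA)\subset[\tfrac12,2^d]. \tag{10}$$

*Proof.* See Appendix A.6.

The operator $MA$ is self-adjoint in the $B$-inner product, so its condition number in that norm is at most $2^{d+1}$. Conversely, the linear map $2^{-d}M$ has radius $O(\rho+1)$ and budget $\dim V_0$, and it satisfies Equation 9 with $\theta=1-2^{-d-1}$. Nonlinear solvers and linear Schwarz methods therefore need the same radius and budget, up to constants.

## 3 Model Problems

We apply the results to the equation types considered by Anonymous (2026). The grid has $n=N^d$ points. In statements about hybrid iterations, $r\ge1$ counts continuous scalars per step, or bits per step in the finite model. Constants may depend on $d$, $\theta$, the fixed problem parameters, and the number of stencils per step.

### 3.1 Poisson: The Best Attainable Loss

Consider the periodic Poisson matrix with its constant mode made invertible, so that its multipliers satisfy $a_\xi\asymp|\xi|^2$ for $\xi\ne0$. Let the source be stationary Gaussian with spectrum $S(\xi)=\mathbb E|[\Phi s]_\xi|^2\asymp(1+|\xi|^2)^{-\gamma}$, where $2\gamma+4>d$.

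**Proposition 3.1.** *Every FNO whose global features occupy $r$ bits, with $1\le r\le cn$, satisfies*

$$\mathbb E\|\mathcal G(s)-A^{-1}s\|^2\ge c\,r^{1-(2\gamma+4)/d}. \tag{11}$$

*Linear truncation to $O(r)$ Fourier modes attains this order.*

*Proof.* See Appendix A.7.

### 3.2 Helmholtz: Growth with the Wavenumber

In mesh units, let $A=-\Delta-\kappa^2I$ be the standard finite-difference operator on the periodic grid, assumed invertible. Fix $\kappa\in(0,1]$. This fixes the number of points per wavelength, so the physical wavenumber is $k\asymp N$.

**Proposition 3.2.** *A hybrid iteration that achieves Equation 9 in the residual norm needs*

$$T\ge c\min\{k,\;k^{d/2}/\sqrt r\} \tag{12}$$

*steps.*

*Proof.* See Appendix A.7.

A wavenumber-independent iteration count thus requires $r$ proportional to $n$.

### 3.3 Darcy: Optimal One-Step and Multistep Convergence

For symmetric positive definite (SPD) $A$, define the worst-case one-step factor with exact line search by

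$$\Gamma_A(\mathcal G)=\sup_{u\ne0}\min_{c\in\mathbb R}\frac{\|A^{1/2}(u-c\,\mathcal G(Au))\|}{\|A^{1/2}u\|}. \tag{13}$$

In this measure, linearization loses nothing in the convergence factor.

**Proposition 3.3.** *Let $A$ be SPD with a bipartite off-diagonal graph, as for five-point Dirichlet Darcy problems of any contrast. Let $\mathcal G$ be continuous, with radius $0$ and $r$ continuous features. Then some $M=\operatorname{diag}(A)^{-1}+R$ with $\operatorname{rank}R\le2r+2$ satisfies $\Gamma_A(M)\le\Gamma_A(\mathcal G)$.*

**Proposition 3.4.** *Consider the nearest-neighbor Dirichlet Darcy matrix with conductances in a fixed interval $[1,\alpha]$, and let $1\le r\le n$. The least number of steps in which a hybrid iteration can achieve Equation 9 in the energy norm, for fixed $0<\theta<1$, is*

$$T=\Theta\big((n/r)^{1/(d+1)}\big) \tag{14}$$

*in the continuous model. A linear method attains this order. The lower bound also holds in the finite model.*

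*Proofs.* See Appendix A.7.

Unrestarted GMRES uses $O(T)$ inner products per step, so for it the bound reads $T^{d+1}(r+T)\ge cn$. No fixed FNO, combined with stencil smoothing and Krylov acceleration, has a mesh-independent worst-case iteration count.

### 3.4 Convection–Diffusion: Nonlinear Equations

Let $\mathcal N(u_0)=s_0$, with invertible Jacobian $A$ at $u_0$. Suppose the solution map satisfies

$$\|\mathcal N^{-1}(s_0+v)-u_0-A^{-1}v\|\le\beta\|v\|^2\qquad(\|v\|\le t),$$

and an FNO with $r$ continuous features approximates it within $\varepsilon$ on this ball. Applying Theorem 2.3(a) to $v\mapsto(\mathcal G(s_0+tv)-u_0)/t$ gives a diagonal $D$ and a matrix $R$ with

$$\|A^{-1}-D-R\|\le21(\varepsilon/t+\beta t),\qquad\operatorname{rank}R\le24r. \tag{15}$$

Accurate values therefore force this structure on the inverse Newton matrix, whatever the derivatives of the network may be.

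## 4 Conclusion and Discussion

Local-plus-low-rank matrices match nonlinear FNOs in uniform accuracy and in Gaussian prediction loss. Two-level Schwarz methods match the solvers built from such networks. These conclusions hold for all weights, so solver-aware and derivative-informed training cannot change them.

The comparison counts radius and global features, not parameters or arithmetic. The matrix $D+R$ may need $O(nr)$ storage, the subdomain solves are exact, and we do not give a fast procedure that extracts these objects from network evaluations. A network can still be valuable as a compact representation, across varying coefficients, or on structured source families.

The results are informative when $r\ll n$, as for a fixed network under mesh refinement. At the resolutions tested by Anonymous (2026), the feature count exceeds $n$. The iteration bounds do not constrain multigrid cycles or full-spectrum FFT multipliers, including the purified one. Whether nonlinear multilevel networks admit a similar dimension-free linearization is left open.

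## A Proofs

Write $J^{+t}$ for the set of points within distance $t$ of some point of $J$.

For $\ell>0$, an *$\ell$-checkerboard* is a partition into boxes of diameter at most $2\ell$, with $2^d$ colors, such that points in distinct boxes of one color are more than $\ell$ apart. To construct it, cut each line into half-open intervals of length $\ell$. Cut each circle into an even number of equal half-open arcs of length in $[\ell,2\ell)$, leaving it uncut if it is shorter than $2\ell$. Color alternately and take products.

### A.1 Proof of Lemma 2.2

For each layer, record the real and imaginary parts of the retained Fourier coefficients of its input, together with the mean and variance used to normalize each channel. These are at most $2p(K+1)$ continuous functions of $s$. Given them, the spectral branch and the normalization constants are known, and every remaining operation is pointwise. By induction over layers, the hidden state at $x$ depends only on $s_x$ and the recorded numbers. Padded points affect it only through those numbers.

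For a hybrid iteration, record all global scalars. Given these, only stencils move information, each by distance at most one. ∎

### A.2 Proof of Theorem 2.3

**Lemma A.1.** *Let $Y$ be a linear map between Euclidean spaces, and let $z$ be a feature map of budget $r$ on its domain. Suppose $\|Yv-\psi(z(v))\|\le\varepsilon$ for all $\|v\|\le1$ and some function $\psi$. Then*

$$\sigma_{jr+1}(Y)\le2^{1/j}\varepsilon\qquad(j=1,2,\dots).$$

*If $z$ is continuous, then $\sigma_{r+1}(Y)\le\varepsilon$, and the hypothesis is needed only for $\|v\|=1$.*

*Proof.* We may assume $\sigma_k(Y)>0$ for the index $k$ in question. Restrict $Y$ to the span of its top $k$ right singular vectors.

For continuous $z$, take $k=r+1$. The Borsuk–Ulam theorem gives a unit vector $v$ with $z(v)=z(-v)$. Hence $2\sigma_k\le\|Yv-Y(-v)\|\le2\varepsilon$.

For finite $z$, take $k=jr+1$. The closure of some level set occupies at least a fraction $2^{-r}$ of the unit ball. Balls maximize volume for a given diameter, so this level set has diameter at least $2\cdot2^{-r/k}\ge2\cdot2^{-1/j}$. Its image under $Y$ has diameter at most $2\varepsilon$. ∎

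Define $g(z)_x=\varphi_x(0,z)$. By Equation 2,

$$\operatorname{supp}s\subset J\quad\Longrightarrow\quad\operatorname{supp}\big(\mathcal G(s)-g(z(s))\big)\subset J^{+\rho}. \tag{16}$$

**Part (a).** For $s$ supported in $P^c$, the restriction of $\mathcal G(s)$ to $P$ depends only on $z(s)$. Lemma A.1 gives $\sigma_{r+1}(\Lambda_{P,P^c})\le\varepsilon$. Now apply Theorem 2.4, whose proof below is independent of this one.

**Part (b).** Take a $(2\rho+2)$-checkerboard and fix one color, with boxes $\omega_i$, $i\ge1$. Let $K_i$ be the space of sources supported in $\omega_i$, and put

$$H_i=\{Bv:\operatorname{supp}v\subset\omega_i^{+\rho}\}.$$

The spaces $H_i$ have disjoint supports. Add an index $0$, with $K_0=\{0\}$ and with $H_0$ the orthogonal complement of their sum. Regard $X=B\Lambda|_{\oplus K_i}$ as a block matrix from $\bigoplus K_i$ to $\bigoplus H_i$.

For $s\in\bigoplus_{i\notin P}K_i$, Equation 16 shows that $B\mathcal G(s)-Bg(z(s))$ lies in $\bigoplus_{i\notin P}H_i$. Projecting onto $\bigoplus_{i\in P}H_i$ and using Lemma A.1 gives $\sigma_{r+1}(X_{P,P^c})\le\varepsilon$.

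By Theorem 2.4, $X=D'+R'+E$, with $D'$ block-diagonal, $\operatorname{rank}R'\le24r$, and $\|E\|\le21\varepsilon$. We can write $D'=BD$, where $D$ maps $K_i$ to vectors supported in $\omega_i^{+\rho}$. Thus $D$ has radius $5\rho+4$. Multiplying by the projection $BB^\dagger$ gives

$$X=B(D+B^\dagger R')+BB^\dagger E.$$

Sum over the colors. The ranks add. The errors act on orthogonal source spaces, so their sum has norm at most $2^{d/2}\cdot21\varepsilon$.

For finite features, use Lemma A.1 with $j=1$ in both parts. ∎

### A.3 Proof of Theorem 2.4

For each $P$, let $U_P$ be the orthogonal projection onto the top $r$ left singular vectors of $X_{P,P^c}$, or onto the whole space if its dimension is smaller. Then

$$\operatorname{rank}U_P\le r,\qquad\|(I-U_P)X_{P,P^c}\|\le\varepsilon.$$

The construction below does not depend on $\varepsilon$, so we may assume $\varepsilon>0$.

**Choosing a partition.** For $i\in P$, let $h_i(P)$ count the eigenvalues of the diagonal block $(U_P)_{ii}$ that exceed $1/2$. Taking traces gives $\sum_{i\in P}h_i(P)\le2r$. Put

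$$h(P)=\sum_{i\notin P}h_i(P\cup\{i\}).$$

For uniformly random $P$, the bijection $(P,i)\mapsto(P\cup\{i\},i)$ gives

$$\mathbb Eh(P)=\mathbb E\sum_{i\in P}h_i(P)\le2r.$$

We may therefore fix complementary sets $P,Q$ with $h(P)+h(Q)\le4r$.

**Making each block row small.** Fix $i\in Q$ and write $Z=I-U_{P\cup\{i\}}$. Let $F_i$ be the spectral projection of $Z_{ii}$ for eigenvalues at least $1/2$. Its kernel has dimension $h_i(P\cup\{i\})$. Put $N_i=F_iZ_{ii}^\dagger$ and $C_i=-N_iZ_{i,P}$, so that

$$N_iZ_{i,\bullet}=[\,-C_i\;\;F_i\,].$$

Since $Z$ is an orthogonal projection, this block row times its transpose is

$$C_iC_i^\top+F_i=N_iZ_{ii}N_i=N_i\preceq2F_i.$$

Hence $\|C_i\|\le1$ and $\|N_iZ_{i,\bullet}\|\le\sqrt2$. Using $Z_{i,\bullet}=Z_{i,\bullet}Z$, we obtain

$$\|F_iX_{i,Q\setminus i}-C_iX_{P,Q\setminus i}\|=\|N_iZ_{i,\bullet}\,ZX_{P\cup\{i\},Q\setminus i}\|\le\sqrt2\,\varepsilon. \tag{17}$$

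Let $W=U_PX_{P,Q}$, which has rank at most $r$ and is within $\varepsilon$ of $X_{P,Q}$. Let $F=\bigoplus_{i\in Q}F_i$, and stack the $C_i$ into a matrix $C$. Define

$$T=FX_{Q,Q}-CW-D_Q,$$

where $D_Q$ is the block-diagonal part of $FX_{Q,Q}-CW$. Then:

1. Each block row of $T$ has norm at most $(1+\sqrt2)\varepsilon$, by Equation 17 and $\|C_i\|\le1$.
2. For every partition $Q=Q_1\sqcup Q_2$, the block $T_{Q_1,Q_2}$ is within $\varepsilon$ of a matrix of rank at most $2r$. Indeed, $X_{Q_1,Q_2}$ is a submatrix of $X_{Q_1,Q_1^c}$.
3. The matrix $X_{Q,Q}-D_Q-T=(I-F)X_{Q,Q}+CW$ has rank at most $h(P)+r$.

**Passing to a bounded function of $T$.** The norm of $T$ may still be large. Set $\tau=10\varepsilon$ and

$$Y(T)=(I+TT^\top/\tau^2)^{-1}.$$

We use two properties of this function, valid for arbitrary $T$ and $T'$.

First, $\|Y(T)-Y(T')\|\le\|T-T'\|/\tau$. Indeed, $Y(T)$ is the upper-left block of the inverse of

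$$\begin{pmatrix}I&T/\tau\\-T^\top/\tau&I\end{pmatrix}.$$

This matrix is the identity plus a skew-symmetric matrix, so its inverse has norm at most one. The resolvent identity gives the claim.

Second, if $\operatorname{rank}(T-T')\le k$, then $Y(T')\preceq Y(T)+\Delta$ for some $\Delta\succeq0$ with $\operatorname{tr}\Delta\le k$. To see this, take $v\in\ker(T-T')^\top$ and $w=Y(T')^{-1}v$. Then

$$w^\top Y(T)w\ge2w^\top v-v^\top Y(T)^{-1}v=w^\top Y(T')w.$$

These vectors $w$ form a subspace of codimension at most $k$. So $Y(T')-Y(T)$ has at most $k$ positive eigenvalues, each at most one. Take $\Delta$ to be its positive part.

**Averaging over signs.** Assign a sign to each index in $Q$. Let $S$ and $S'$ apply these signs to block rows and block columns. The matrix $T-STS'$ is twice the off-diagonal part of $T$ for the partition by sign. By property 2, it is within $2\varepsilon$ of a matrix of rank at most $4r$. With $Y=Y(T)$, the two properties above give

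$$SYS=Y(STS')\preceq Y+\tfrac15I+\Delta_S,\qquad\Delta_S\succeq0,\quad\operatorname{tr}\Delta_S\le4r.$$

The average of the left side over all signs is the block-diagonal part of $Y$. For a unit vector $v$ in a single block, property 1 gives

$$v^\top Yv\ge(v^\top Y^{-1}v)^{-1}\ge(1+6/100)^{-1}>9/10.$$

Consequently,

$$\tfrac7{10}I\preceq Y+\Delta,\qquad\Delta\succeq0,\quad\operatorname{tr}\Delta\le4r. \tag{18}$$

Suppose $T$ has $k$ singular values above $20\varepsilon$. On the corresponding left singular space, $Y\preceq I/5$. Taking the trace of Equation 18 over that space gives $k/2\le4r$. Hence $\sigma_{8r+1}(T)\le20\varepsilon$.

**Assembling the blocks.** By property 3, $X_{Q,Q}-D_Q$ is within $20\varepsilon$ of rank $h(P)+9r$. Exchanging $P$ and $Q$ gives a block-diagonal $D_P$ with $X_{P,P}-D_P$ within $20\varepsilon$ of rank $h(Q)+9r$. The two blocks $X_{P,Q}$ and $X_{Q,P}$ together are within $\varepsilon$ of rank $2r$. Thus $X-(D_P\oplus D_Q)$ is within $21\varepsilon$ of a matrix of rank at most $4r+18r+2r=24r$. ∎

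### A.4 Proof of Theorem 2.5

Assume the loss is finite. Write $u=\Lambda s$, let $s_{[x]}$ be the source entries in the neighborhood of $x$, and put $e(x)=\mathbb E|\mathcal G(s)_x-u_x|^2$.

We choose deterministic points $x_1,x_2,\dots$ successively. Let $y_j$ collect $(s_{[x_i]},u_{x_i})$ for $i\le j$, and put

$$v_j(x)=\operatorname{Var}(u_x\mid y_j,s_{[x]}).$$

By Gaussianity, this variance is deterministic and the conditional mean is linear in $(y_j,s_{[x]})$. These conditional means define an operator $D+R$, where $D$ has radius $\rho$ and $\operatorname{rank}R\le(q+1)j$. Its loss is $\sum_xv_j(x)$.

If this operator satisfies Equation 7, stop. Otherwise choose $x=x_{j+1}$ with $v_j(x)>4^{r/m}e(x)$. The value $\mathcal G(s)_x$ is determined by $(s_{[x]},z)$, and Gaussians maximize entropy at a given second moment. Therefore the conditional mutual information, in bits, satisfies

$$\mathrm I(z;u_x\mid y_j,s_{[x]})\ge\tfrac12\log_2\frac{v_j(x)}{e(x)}>\frac rm.$$

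If the procedure did not stop at any $j<m$, the chain rule would give $\mathrm I(z;y_m)>r$. This is impossible because $z$ takes at most $2^r$ values. ∎

### A.5 Proof of Corollary 2.6

**Part (a).** Take $D$ from Equation 3. Since $\Lambda$ commutes with translations, the difference between $D$ and any translate of $D$ is within $42\varepsilon$ of rank $48r$. This difference is diagonal, so at most $48r$ of its entries exceed $42\varepsilon$ in magnitude.

Averaging over translations gives a point $x_0$ such that $|D_y-D_{x_0}|\le42\varepsilon$ for all but $48r$ points $y$. With $c=D_{x_0}$, the matrix $\Lambda-cI$ is within $63\varepsilon$ of rank $72r$. Its singular values are $|\lambda_\xi-c|$. Retain $\lambda_\xi$ wherever this quantity exceeds $63\varepsilon$, and use $c$ elsewhere. The retained set is symmetric, so the operator is real.

**Part (b).** Take $D+R$ from Theorem 2.5, with $\operatorname{rank}R\le2m$, and let $\mathcal L$ be its loss. Let $S(\xi)$ be the source spectrum. For $k>2m$, we show that

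$$\mathcal L\ge(1-2m/k)\,\mathcal E,\qquad\mathcal E=\min_{|\mathcal K|\le2k,\ c\in\mathbb R}\ \sum_{\xi\notin\mathcal K}S(\xi)|\lambda_\xi-c|^2. \tag{19}$$

Fix $\eta>0$. Put $v_\xi=\sqrt{S(\xi)}(\lambda_\xi,1)^\top$ and $G=\eta I+\sum_\xi w_\xi v_\xi v_\xi^*$, where $w\in(0,1]^n$ minimizes

$$\log\det G-\frac1k\sum_\xi\log w_\xi.$$

A minimizer exists because the first term is bounded. Differentiating in $\log w_\xi$ shows that $\ell_\xi=w_\xi v_\xi^*G^{-1}v_\xi\le1/k$, with equality when $w_\xi<1$. Since $\sum_\xi\ell_\xi\le2$, at most $2k$ weights are below one. Hence $a_x=(1,-D_x)^\top$ satisfies $a_x^\top Ga_x\ge\mathcal E$.

Let $Z=\Phi^*\operatorname{diag}(\sqrt{w_\xi S(\xi)})$, so that $\mathcal L\ge\|(\Lambda-D-R)Z\|_F^2$. Row $x$ of $(\Lambda-D)Z$ is $a_x^\top G^{1/2}Y_x$, where column $\xi$ of $Y_x$ is

$$(\Phi^*)_{x\xi}\sqrt{w_\xi}\,G^{-1/2}v_\xi.$$

This row has squared norm $(a_x^\top Ga_x-\eta\|a_x\|^2)/n$. Orthogonality of the Fourier modes gives $\sum_xY_x^*Y_x=\operatorname{diag}(\ell_\xi)\preceq I/k$.

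Let $\Pi$ be an orthogonal projection of rank at most $2m$ with $RZ\Pi=RZ$. Put $t_x=n\|Y_x\Pi\|_F^2$, so that $\sum_xt_x\le2mn/k$. Then

$$\begin{aligned}\mathcal L&\ge\|(\Lambda-D)Z(I-\Pi)\|_F^2\\&\ge\frac1n\sum_x\big[(1-t_x)_+\,a_x^\top Ga_x-\eta\|a_x\|^2\big]\\&\ge(1-2m/k)\mathcal E-\eta\max_x\|a_x\|^2.\end{aligned}$$

Letting $\eta\to0$ proves Equation 19. Choose $m=\lceil Cr/\delta\rceil$ and $k=\lceil Cm/\delta\rceil$ with $C$ large enough that $4^{r/m}/(1-2m/k)\le1+\delta$. Retain $\mathcal K\cup(-\mathcal K)$ for a minimizing set $\mathcal K$. ∎

### A.6 Proof of Theorem 2.7

Projections and inner products of grid vectors refer to the $B$-inner product. Let $\Pi_J$ project onto the vectors supported in $J$, and let $\mathcal U(J)=\{u:\operatorname{supp}Au\subset J\}$. Choose positive integers $j,t$, depending only on $d$ and $\theta$, such that

$$\vartheta=2^{1/j}\theta<1,\qquad2^{d/2}\vartheta^t\le\tfrac14.$$

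**Localizing solutions.** For $u\in\mathcal U(J)$, Equation 16 shows that $(I-\Pi_{J^{+\rho}})\mathcal G(Au)$ depends only on $z(Au)$. By Equation 9 and Lemma A.1,

$$\|(I-\Pi_{J^{+\rho}})u\|_B\le\vartheta\|u\|_B$$

on a subspace of $\mathcal U(J)$ of codimension at most $jr$. Since $A$ has radius at most two, the remainder $(I-\Pi_{J^{+\rho}})u$ lies in $\mathcal U(J^{+(\rho+2)})$. It depends linearly on $u$, so we can repeat the argument. After $t$ repetitions,

$$\|(I-\Pi_{J^{+t(\rho+2)}})u\|_B\le\vartheta^t\|u\|_B \tag{20}$$

on a subspace of $\mathcal U(J)$ of codimension at most $tjr$.

**Choosing subdomains.** Put $w=1+t(\rho+2)$. Take a $(2w+2)$-checkerboard with boxes $\omega_i$, and set $\Omega_i=\omega_i^{+w}$. These have diameter at most $6w+4$. Subdomains of one color are more than two apart, so their spaces $V_i$ are orthogonal. If $J_a$ is the union of the boxes of color $a$, then

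$$\Pi^{(a)}:=\Pi_{J_a^{+w}}=\sum_{i\text{ of color }a}\Pi_i.$$

In particular, $\mathcal P=\sum_{i\ge1}\Pi_i=\sum_a\Pi^{(a)}$ has spectrum in $[0,2^d]$.

**Counting small eigenvalues.** Let $\chi_a$ restrict to the rows of $B$ located in $J_a$, and set $u_a=B^\dagger\chi_aBu$. Then

$$\sum_au_a=u,\qquad\sum_a\|u_a\|_B^2\le\|u\|_B^2.$$

Moreover, $Au_a$ equals $B^\top\chi_aBu$ in the energy case and $\chi_aBu$ in the residual case. Thus $u_a\in\mathcal U(J_a^{+1})$.

On a subspace of codimension at most $2^dtjr$, Equation 20 applies to every $u_a$. For such $u$, the Cauchy–Schwarz inequality gives

$$\begin{aligned}\|u\|_B^2&=\sum_a\langle u_a,\Pi^{(a)}u\rangle_B+\sum_a\langle(I-\Pi^{(a)})u_a,u\rangle_B\\&\le\|u\|_B\langle\mathcal Pu,u\rangle_B^{1/2}+\tfrac14\|u\|_B^2.\end{aligned}$$

Hence $\langle\mathcal Pu,u\rangle_B\ge\frac9{16}\|u\|_B^2$ on this subspace. The min–max principle gives $\dim V_0\le2^dtjr$. Finally, $MA=\mathcal P+\Pi_0$ has eigenvalues in $[1,3/2)$ on $V_0$ and in $[1/2,2^d]$ on its orthogonal complement. ∎

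### A.7 Proofs for the Model Problems

**Proposition 3.1.** By Corollary 2.6(b), twice the loss is at least $\sum_{\xi\notin\mathcal K}S(\xi)|a_\xi^{-1}-c_0|^2$, for some real $c_0$ and some set with $|\mathcal K|\le Cr$.

Consider the shells $t\le|\xi|\le2t$ and $\beta t\le|\xi|\le2\beta t$. For a sufficiently large constant $\beta$, the ranges of $a_\xi^{-1}$ on them are separated by a gap of order $t^{-2}$. Choose $t\asymp r^{1/d}$ so that each shell has at least $r$ frequencies outside $\mathcal K$. Both shells fit on the grid when $r\le cn$.

The constant $c_0$ misses every multiplier in one of the shells by at least half the gap. The sum is therefore at least $cr\,t^{-2\gamma-4}$, which gives Equation 11. Truncation at frequency $t$ has loss $\sum_{|\xi|>t}S(\xi)a_\xi^{-2}=O(t^{d-2\gamma-4})$. ∎

**Proposition 3.2.** Theorem 2.7 gives boxes of diameter at most $H=CT$ and $\dim V_0\le CTr$. We may assume $H\le cN$, since otherwise $T\ge c'k$.

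We first prove a Morawetz-type estimate. A vector $v$ supported in one box can be regarded as a function on $\mathbb Z^d$ supported within distance $H$ of the origin. Its Fourier series satisfies $\|\nabla\hat v\|\le CH\|\hat v\|$. Let $a(\xi)=\sum_j(2-2\cos\xi_j)-\kappa^2$. Integrating $\operatorname{div}(a|\hat v|^2\nabla a)$ over the frequency torus gives

$$\int|\nabla a|^2|\hat v|^2\le C\|a\hat v\|\big(\|\hat v\|+\|\nabla\hat v\|\big).$$

Zero is a regular value of $a$, so $|\nabla a|^2+|a|\ge c$. Together with $\int|a||\hat v|^2\le\|a\hat v\|\|\hat v\|$, this yields $\|v\|\le CH\|Av\|$. Therefore

$$\|\Pi_iu\|_B=\sup_{0\ne v\in V_i}\frac{v^\top A^2u}{\|Av\|}\le CH\,\|(A^2u)|_{\Omega_i}\|.$$

Summing squares gives $\langle\mathcal Pu,u\rangle_B\le CH^2\|A^2u\|^2$. On the span of the grid modes with $|a(\xi)|\le c_1/H$, this is below $\frac12\|u\|_B^2$ when $c_1$ is small. So there are at most $\dim V_0$ such modes.

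The set $\{|a|\le c_1/(2H)\}$ has volume at least $c/H$. Since $a$ is Lipschitz and $H/N$ is small, the grid frequency nearest to any point of this set satisfies $|a|\le c_1/H$. There are thus at least $cn/H$ such modes. This gives $T^2r\ge cn$. ∎

**Proposition 3.3.** Diagonal scaling preserves the hypotheses, so assume

$$A=\begin{pmatrix}I&-K\\-K^\top&I\end{pmatrix},\qquad\mu=\sigma_{r+2}(K)<1.$$

The eigenvalues of $I-A$ are $\pm\sigma_j(K)$ and possibly zeros. Let $M$ equal $A^{-1}$ on the at most $2r+2$ eigenvectors for which this eigenvalue exceeds $\mu$ in magnitude, and equal the identity on the rest. Then $\Gamma_A(M)\le\mu$.

It remains to prove $\Gamma_A(\mathcal G)\ge\mu$, and we may assume $\Gamma_A(\mathcal G)<1$. Then $\mathcal G(s)\ne0$ for $s\ne0$, so the optimal step length is continuous there. Append it to the features, giving budget $r+1$.

Consider errors $u=A^{-1}(p,0)$, and let $\Pi$ be the energy-orthogonal projection onto vectors supported in the first block. Then $\Pi u=(p,0)$, and

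$$\frac{\|A^{1/2}(I-\Pi)u\|^2}{\|A^{1/2}u\|^2}=1-\frac{\|p\|^2}{p^\top(I-KK^\top)^{-1}p}.$$

In the energy norm, $I-\Pi$ restricted to these errors therefore has the singular values of $K$. By Equation 16, applying $I-\Pi$ to the scaled correction gives a function of the $r+1$ features alone. Lemma A.1 yields $\mu\le\Gamma_A(\mathcal G)$. ∎

**Proposition 3.4.** Write $A=B^\top B$, with $B$ the weighted discrete gradient. Theorem 2.7 gives boxes of diameter at most $H=CT$ and $\dim V_0\le CTr$. The discrete Poincaré inequality gives $\|v\|\le CH\|v\|_B$ on each $V_i$, $i\ge1$. Hence

$$\|\Pi_iu\|_B\le CH\|(Au)|_{\Omega_i}\|,\qquad\langle\mathcal Pu,u\rangle_B\le CH^2\|Au\|^2.$$

On the span of the eigenvectors of $A$ with eigenvalues at most $c/H^2$, the last quantity is below $\frac12\|u\|_B^2$. Comparison with the Dirichlet Laplacian shows that there are at least $\lfloor c'N/H\rfloor^d$ such eigenvectors. So $CTr\ge\lfloor c'N/H\rfloor^d$. If the floor is positive, this gives $T^{d+1}r\ge cn$. If it is zero, then $T\ge cN$, and the same bound holds.

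For the upper bound, put $T_0=\lceil(n/r)^{1/(d+1)}\rceil$. The same comparison shows that $A$ has $O(n/T_0^d)=O(T_0r)$ eigenvalues below $T_0^{-2}$. Solve for these components exactly, using $r$ inner products per step. The remaining spectrum lies in $[T_0^{-2},4d\alpha]$, so $O(T_0)$ Chebyshev steps reduce the energy error by the factor $\theta$. ∎
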